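# Spectral gaps of Gaussian kernel matrices and optimal class-specific verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-specific kernel methods verify an identity by reducing a Gaussian kernel matrix to a low rank and measuring a distance in a discriminant subspace. Two questions about them have lacked a general answer: whether the numerical rank is a stable and cheaply computable quantity, and whether the verifier can approach the best possible one. We address both for a fixed bandwidth and arbitrary data in a ball of $\mathbb R^m$, and obtain four results. First, the eigenvalues of every Gaussian kernel matrix satisfy $\lambda_k\le 2R^{2q}\lambda_j/q!$ whenever $k-j\ge 6qk^{1-1/m}$, where $R$ is the radius in units of the bandwidth. A sharper form of this inequality characterizes all continuous limiting profiles of the spectrum. Second, a randomized Nyström method finds the numerical rank $k$ up to $O(k^{1-1/(2m)})$ without forming the matrix. Third, every leading spectral projector is local at the scale $k^{-1/m}$, although the kernel matrix itself is not. Fourth, after a reweighting that uses no labels, class-specific discriminant analysis and spectral regression attain the optimal ROC curve for every bounded distribution without atoms. Their rate is minimax optimal for Hölder posteriors of order below one.

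**Keywords** Verification · Class-specific discriminant analysis · Kernel matrix · Numerical rank · Nyström method · ROC curve

## 1 Introduction

A verification system decides whether a sample belongs to a claimed identity, the *client*, or to an *impostor*. Its quality is described by the ROC curve, which records the trade-off between false rejections and false acceptances. By the Neyman–Pearson lemma, the best curve is obtained by thresholding the posterior probability of an impostor.

Class-specific kernel discriminant analysis seeks a subspace in which the clients are concentrated and the impostors are scattered (Goudelis et al., 2007). Spectral regression makes it cheaper to train (Iosifidis & Gabbouj, 2016), and probabilistic and null-space versions exist as well (Iosifidis, 2018; Raitoharju & Iosifidis, 2019). Li and Wu (2022) showed that the optimal regression targets are constant on the clients and essentially arbitrary on the impostors. They draw such targets at random and regress them on a low-rank approximation of the kernel matrix. We know of no result relating any of these methods to the optimal ROC curve without a parametric model.

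Li and Wu also asked how to determine the numerical rank without forming the matrix, and bounded it by the number of classes when the classes are tight clusters. For general data, the known bounds are *absolute*: they compare $\lambda_k$ with $\lambda_1$ or with the trace (Belkin, 2018; Wang et al., 2018; Altschuler & Parrilo, 2023; Janz et al., 2026). Such bounds allow a spectrum to fall steeply and then stay flat for a long time, which would make the numerical rank very sensitive to the tolerance. *Relative* bounds, comparing any two eigenvalues, are known for matrices of bounded displacement rank (Beckermann & Townsend, 2017). They are also known for a fixed point set as the bandwidth tends to infinity (Wathen & Zhu, 2015; Barthelmé & Usevich, 2021). Neither case covers multivariate data at a fixed bandwidth.

A related question is whether a global kernel method acts locally. Silverman (1984) proved this for smoothing splines on regular designs, and Sollich and Williams (2005) gave an approximate analysis for the Gaussian kernel. For orthogonal polynomials, locality follows from recurrence relations (Simon, 2009; Bardenet & Hardy, 2020). No such exact recurrence is available for the eigenvectors of a kernel matrix on arbitrary points.

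We show that these questions have a common answer, in four steps. First, we prove a relative decay inequality for all data and all sample weights, and show that its leading constant is optimal. Second, we deduce that a Nyström method reveals the numerical rank up to a factor $1+o(1)$. Third, we prove that the leading spectral projectors are local, again for all data and all weights. Fourth, we choose the weights so that the samples have nearly equal leverage, and prove that the resulting class-specific verifiers attain the optimal ROC curve. For data on a union of subspaces or on a variety, the exponents depend only on the dimension of that set.

Section 2 fixes the setting. Section 3 treats the eigenvalues, Sect. 4 the numerical rank, and Sect. 5 the spectral projectors. Section 6 proves the verification theorem, and Sect. 7 discusses its limits. Table 1 collects the notation.

**Table 1** Notation

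| Symbol | Meaning |
|---|---|
| $m,\ n$ | Data dimension ($m\ge3$) and number of samples |
| $k,\ d$ | Target rank and discriminant dimension |
| $\lambda_1\ge\dots\ge\lambda_n$ | Eigenvalues of the weighted kernel matrix |
| $\Pi$ | Orthogonal projector onto $k$ leading eigenvectors, with ties broken arbitrarily |
| $\Vert\cdot\Vert_2,\ \Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Spectral, Frobenius and nuclear norms |
| $c,\ C$ | Positive constants depending only on $m,R,\nu,D$ of Sect. 2 |

## 2 Class-specific verification and the Gaussian kernel space

Let $(\mathbf x,y)$ be a random sample, with $y=1$ for an impostor and $y=0$ for the client. Put $\eta(\mathbf x)=\mathbb P(y=1\mid\mathbf x)$. For $\tau\in(0,1)$, the cost of a verifier is

$$\mathcal R_\tau=\tau\,\mathbb P(y=0,\ \text{reject})+(1-\tau)\,\mathbb P(y=1,\ \text{accept}).$$

The optimal verifier rejects exactly when $\eta>\tau$. Its cost is $\mathcal R^*_\tau=(1-\tau)\mathbb E\eta-\mathbb E(\eta-\tau)_+$, and every verifier satisfies

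$$\mathcal R_\tau-\mathcal R_\tau^*=\mathbb E\big[\,|\eta-\tau|\cdot\mathbf 1\{\text{its decision differs from the optimal one}\}\big].\tag{1}$$

The equations $\mathcal R_\tau=\mathcal R^*_\tau$ describe the supporting lines of the optimal ROC curve. We therefore say that a family of verifiers, one for each $\tau$, *attains the optimal ROC curve* if $\sup_\tau(\mathcal R_\tau-\mathcal R_\tau^*)\to0$.

Let $S_I$ and $S_T$ be the impostor and total scatter matrices in a feature space. Class-specific discriminant analysis maximizes the trace-ratio $\operatorname{tr}(W^TS_IW)/\operatorname{tr}(W^TS_TW)$ or the ratio-trace $\operatorname{tr}[(W^TS_TW)^{-1}W^TS_IW]$. Spectral regression instead fits targets that are constant on the clients.

The features come from the Gaussian kernel. We scale the data so that the bandwidth is one, and assume that $\mathbf x_1,\dots,\mathbf x_n$ are distinct with $\|\mathbf x_i\|\le R$, where $R\ge1$. For weights $w_i>0$, define

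$$(K_w)_{ij}=\sqrt{w_iw_j}\,\exp\big(-\|\mathbf x_i-\mathbf x_j\|^2/2\big).$$

This matrix is positive definite, and $K$ denotes the case $w_i=1$. As in Li and Wu (2022), the numerical rank at accuracy $\varepsilon\in(0,1)$ is $k_\varepsilon=\#\{j:\lambda_j>\varepsilon\lambda_1\}$.

Let $\mathrm{HF}(N)$ be the dimension of the space of polynomials of degree at most $N$, restricted to the data. We fix $\nu>1$ and $D>0$ such that

$$\mathrm{HF}(N)\le D(N+m-1)^\nu\quad(N\ge0),\qquad\text{and put}\quad\gamma=\frac{\nu}{\nu-1}(m-1)D^{1/\nu}.\tag{2}$$

Taking $N=0$ shows that $\gamma\ge1$.

**Remark 1** Condition (2) holds for all data with $\nu=m$ and $D=1/m!$, by the arithmetic–geometric mean inequality applied to $\binom{N+m}{m}$. In that case $\gamma=m/(m!)^{1/m}<e$. For data on $s$ affine subspaces of dimension $\nu\in[2,m-1]$, it holds with $D=s/\nu!$. The same is true on an equidimensional variety of dimension $\nu$ and degree $s$, where $\mathrm{HF}(N)\le s\binom{N+\nu}{\nu}$ (Chardin, 1989).

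We use the following realization of the kernel space. Let $\mathscr F$ consist of the power series $f(z)=\sum_\alpha f_\alpha z^\alpha$ on $\mathbb C^m$ with $\|f\|^2=\sum_\alpha\alpha!\,|f_\alpha|^2<\infty$. Unitary changes of variables preserve this norm and act irreducibly on the homogeneous polynomials of each degree. Define $\Phi:\mathbb C^n\to\mathscr F$ by

$$(\Phi\mathbf a)(z)=\sum_i a_i\sqrt{w_i}\,e^{-\|\mathbf x_i\|^2/2}\,e^{\mathbf x_i^Tz}.$$

For $\xi\in\mathbb C^m$, put $\partial_\xi=\sum_l\xi_l\,\partial/\partial z_l$ and $X_\xi=\operatorname{diag}(\xi^T\mathbf x_i)$. We write $\partial_l$ and $X_l$ for the coordinate directions. Then

$$\Phi^*\Phi=K_w,\qquad\partial_\xi\Phi=\Phi X_\xi .\tag{3}$$

Finally, let $M$ multiply $z^\alpha$ by $|\alpha|+m-1$, and let $\Omega=(m-1)M^{-1}$. The range of $\Phi$ lies in the domain of every power of $M$.

## 3 On the spectral gaps of Gaussian kernel matrices

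We first prove that the spectrum has no long plateau. We then show that, to leading order, this is its only constraint.

### 3.1 A relative decay inequality

The geometry of the data enters only through the following lemma.

**Lemma 3.1** *Let $\Psi$ be $\Phi$ or $M^{1/2}\Phi$. If $0\preceq G\preceq I$ and the range of $G$ lies in the range of $\Psi$, then $\operatorname{tr}(G\Omega)\le\gamma(\operatorname{tr}G)^{1-1/\nu}$.*

***Proof*** Let $P_N$ project onto the polynomials of degree at most $N$. Up to nonzero row and column factors, $P_N\Psi$ is the matrix $[\mathbf x_i^\alpha]_{|\alpha|\le N,\ i\le n}$. Hence

$$\operatorname{tr}(GP_N)\le\operatorname{rank}(P_NGP_N)\le\mathrm{HF}(N).$$

For $0<s\le1$, the spectral projector of $\Omega$ for the interval $[s,1]$ is some $P_N$ with $N+m-1\le(m-1)/s$. Integrating over $s$ and using (2), we obtain

$$\operatorname{tr}(G\Omega)\le\int_0^\infty\min\Big\{\operatorname{tr}G,\ D\Big(\frac{m-1}{s}\Big)^\nu\Big\}\,ds=\gamma(\operatorname{tr}G)^{1-1/\nu}.\qquad\square$$

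**Theorem 3.2** *Let $q\ge1$ be an integer, $0<\theta<1$ and $1\le j\le k\le n$. For all data and weights as above,*

$$k-j\ge\frac{q\gamma k^{1-1/\nu}}{1-\theta}\quad\Longrightarrow\quad\lambda_k\le\frac{R^{2q}}{\theta\,q!}\,\lambda_j .\tag{4}$$

***Proof*** Let $\mathscr U\subset\mathbb C^n$ be spanned by $k$ leading eigenvectors of $K_w$. Let $G$ be the projector onto the $k$-dimensional space $\Phi\mathscr U$.

First, we choose a direction. Let $B$ project onto the closed span of the monomials with $\alpha_1<q$. For $\alpha_1\ge q$, the vectors $\partial_1^qz^\alpha$ are orthogonal and have squared norm $\alpha!\,\alpha_1!/(\alpha_1-q)!\ge q!\,\alpha!$. Now take a unitary change of variables $O$ with first column $\xi$, and let $B_O$ be the corresponding conjugate of $B$. Then

$$\|\partial_\xi^qf\|^2\ge q!\,\big(\|f\|^2-\|B_Of\|^2\big).\tag{5}$$

By Schur's lemma, the Haar average of $B_O$ is a scalar on the homogeneous polynomials of degree $N$. This scalar is the fraction of their monomials with $\alpha_1<q$, which is at most

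$$q\binom{N+m-2}{m-2}\Big/\binom{N+m-1}{m-1}=\frac{q(m-1)}{N+m-1}.$$

The average is therefore at most $q\Omega$. By Lemma 3.1, some $O$ satisfies $\operatorname{tr}(GB_O)\le q\gamma k^{1-1/\nu}$, and we fix it.

Second, $GB_OG$ has at most $q\gamma k^{1-1/\nu}/(1-\theta)\le k-j$ eigenvalues above $1-\theta$. So there is a subspace $\mathscr U'\subset\mathscr U$ of dimension at least $j$ on which $\|B_O\Phi\mathbf a\|^2\le(1-\theta)\|\Phi\mathbf a\|^2$.

Finally, let $\mathbf a\in\mathscr U'$ and $\mathbf b=X_\xi^q\mathbf a$. From (3), (5) and $\|X_\xi\|_2\le R$, we get

$$\mathbf b^*K_w\mathbf b=\|\partial_\xi^q\Phi\mathbf a\|^2\ge\theta q!\,\mathbf a^*K_w\mathbf a\ge\theta q!\,\lambda_k\|\mathbf a\|^2\ge\frac{\theta q!\,\lambda_k}{R^{2q}}\|\mathbf b\|^2 .$$

In particular, $X_\xi^q$ is injective on $\mathscr U'$. The Courant–Fischer theorem, applied to $X_\xi^q\mathscr U'$, gives (4). □

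**Corollary 3.3** *For every $k\le n$,*

$$\sum_{j\le k}\sqrt{\lambda_k/\lambda_j}\ +\ \sum_{j\ge k}\lambda_j/\lambda_k\ \le\ Ck^{1-1/\nu}.\tag{6}$$

*Moreover, $H=K_w(K_w+\lambda_kI)^{-1}$ and every leading rank-$k$ projector $\Pi$ satisfy*

$$\|H-\Pi\|_*\le Ck^{1-1/\nu}.\tag{7}$$

***Proof*** If $q\ge4eR^2$, then $R^{2q}/q!\le4^{-q}$. Apply (4) with $\theta=1/2$ and the largest admissible $q$. If that $q$ is below $4eR^2$, or none exists, use $\lambda_b\le\lambda_a$ instead. This gives

$$\lambda_b/\lambda_a\le2\exp\big(-c\,(b-a)/b^{1-1/\nu}\big)\qquad(a\le b).$$

The terms of (6) with $j\le2k$ are thus dominated by geometric series with sum $O(k^{1-1/\nu})$. The terms with $j>2k$ are at most $2\exp(-cj^{1/\nu}/2)$, which is summable. For (7), observe that

$$\|H-\Pi\|_*=\sum_{j\le k}\frac{\lambda_k}{\lambda_j+\lambda_k}+\sum_{j>k}\frac{\lambda_j}{\lambda_j+\lambda_k},$$

which is at most the left side of (6). □

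**Remark 2** By (6), dividing $\varepsilon$ by a constant increases $k_\varepsilon$ by only $O(k_\varepsilon^{1-1/\nu})$. Thus the numerical rank is stable for every data set, clustered or not. The choice of a generic direction is modelled on the hyperplane restriction theorem for Hilbert functions (Green, 1989).

### 3.2 The possible spectra

Fix $m$ and $R$, and put $N_k=(m!\,k)^{1/m}$ and $\Lambda_k=N_k\log N_k$. Call $\varphi$ a *spectral profile* if, along some sequence $k\to\infty$, there are weighted data sets of at least $k$ points in the ball of radius $R$ with

$$\Lambda_k^{-1}\log\big(\lambda_1/\lambda_{\lceil tk\rceil}\big)\to\varphi(t)\qquad(0<t<1).$$

**Theorem 3.4** *A continuous function $\varphi$ on $[0,1]$ with $\varphi(0)=0$ is a spectral profile if and only if $\varphi(t)-t^{1/m}$ is nondecreasing.*

***Proof*** First, let $\varphi$ be a profile and $0<s<t<1$. Apply (4) with $\nu=m$ and $\gamma=m/(m!)^{1/m}$ to the indices $\lceil sk\rceil$ and $\lceil tk\rceil$. The largest admissible $q$ is asymptotic to $(1-\theta)(t-s)N_k/(mt^{1-1/m})$, and $\log q!\sim q\log N_k$. Letting $k\to\infty$ and then $\theta\to0$, we find

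$$\varphi(t)-\varphi(s)\ge\frac{t-s}{m\,t^{1-1/m}}.$$

Summing over fine partitions of $[s,t]$ gives $\varphi(t)-\varphi(s)\ge t^{1/m}-s^{1/m}$.

Second, suppose that $\varphi_0(t)=\varphi(t)-t^{1/m}$ is nondecreasing. Let $k=\binom{N+m}{m}$, so that $N_k\sim N$. List the multi-indices with $|\alpha|\le N$ by nondecreasing degree as $\alpha^{(1)},\dots,\alpha^{(k)}$. Take

$$\mathbf x_j=\alpha^{(j)}/N,\qquad w_j=\exp\big(-\Lambda_k\varphi_0(j/k)\big).$$

We claim that, uniformly in $p\le k$,

$$\sum_{j\le p}\log\lambda_j=\sum_{j\le p}\big(\log w_j-|\alpha^{(j)}|\log N\big)+O(kN).\tag{8}$$

For the upper bound, let $a=|\alpha^{(j)}|$. The terms of degree below $a$ in the expansion of $e^{\mathbf x^T\mathbf x'}$ contribute a matrix of rank less than $j$ to $K$. The remainder is positive semidefinite with trace at most $k/a!$, since $\|\mathbf x_i\|\le1$. Hence $\lambda_j(K)\le k/a!\le ke^NN^{-a}$. The weights are nonincreasing, so Horn's inequality for the singular values of a product gives $\prod_{j\le p}\lambda_j\le\prod_{j\le p}w_j\lambda_j(K)$.

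For the lower bound, interlacing and the Cauchy–Binet formula give

$$\prod_{j\le p}\lambda_j\ge\det\big[(K_w)_{ij}\big]_{i,j\le p}\ge\Big(\det\big[\mathbf x_i^{\alpha^{(j)}}\big]_{i,j\le p}\Big)^2\prod_{j\le p}\frac{w_j}{e\,\alpha^{(j)}!}.$$

Replace each monomial $\mathbf x^\alpha$ by $\prod_l\prod_{0\le s<\alpha_l}(x_l-s/N)$. This preserves the last determinant and makes its matrix triangular, with diagonal entries $\alpha!/N^{|\alpha|}\ge e^{-mN}$. Since $\alpha!\le N^{|\alpha|}$, (8) follows.

Finally, $|\alpha^{(j)}|/N\to t^{1/m}$ when $j/k\to t$. By (8), the primitives of the nondecreasing functions $t\mapsto-\Lambda_k^{-1}\log\lambda_{\lceil tk\rceil}$ converge to the primitive of $\varphi$. The primitives are convex, so the functions themselves converge to $\varphi$ on $(0,1)$. Also $w_1\le\lambda_1\le k$, whence $\log\lambda_1=o(\Lambda_k)$. □

**Remark 3** Theorem 3.4 also holds for unweighted matrices. Integer weights amount to repeated samples, which can then be perturbed to be distinct. Rescaling the weights and rounding them up changes each eigenvalue ratio by at most a factor of two.

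## 4 A Nyström method that reveals the numerical rank

We now combine the gaps with randomly pivoted Cholesky factorization (Deshpande & Vempala, 2006; Chen et al., 2025). Running $t$ steps of Algorithm 1 takes $nt$ kernel evaluations and $O(nt^2)$ further operations.

**Algorithm 1** Determination of the numerical rank

**Input:** The data and an accuracy $\varepsilon$.
**Output:** An estimate $\widehat k$ and a factor $F\in\mathbb R^{n\times\widehat k}$.

1. Start with an empty $F$. Write $E=K-FF^T$, and store only its diagonal.
2. While $\operatorname{tr}E>\varepsilon e^{-2R^2}n$, draw $i$ with probability $E_{ii}/\operatorname{tr}E$ and append the column $E(:,i)/\sqrt{E_{ii}}$ to $F$.
3. Return $F$ and its number of columns $\widehat k$.

Let $\rho_t$ be the value of $\operatorname{tr}E$ after $t$ draws when the stopping rule is ignored, with $\rho_t=0$ for $t\ge n$.

**Theorem 4.1** *For $1\le k<n$, with probability at least $1-e^{-k}$,*

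$$\rho_t\le\lambda_{k+1}\qquad\text{for all }t\ge k+Ck^{1-1/(2\nu)}.\tag{9}$$

*With probability at least $1-e^{-k_\varepsilon}$, the output of Algorithm 1 satisfies*

$$k_\varepsilon\le\widehat k\le k_\varepsilon+Ck_\varepsilon^{1-1/(2\nu)}.$$

***Proof*** First, $\rho_t$ is nonincreasing, and $\rho_{j-1}\ge\lambda_j$ by the Eckart–Young theorem. An ordered sequence of $t$ pivots has probability equal to its principal minor divided by $\rho_0\cdots\rho_{t-1}$. Hence, by (6),

$$\mathbb E\prod_{j\le t}\rho_{j-1}=t!\sum_{i_1<\dots<i_t}\lambda_{i_1}\cdots\lambda_{i_t}\le t!\prod_{j\le t}\sum_{i\ge j}\lambda_i\le(Ct^2)^t\prod_{j\le t}\lambda_j .$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$\sum_{j\le t}\log(\rho_{j-1}/\lambda_j)\le t\log(eCt^2).\tag{10}$$

Second, it suffices to prove (9) for $k$ above a constant, since smaller $k$ then follow by enlarging $C$. Put

$$q=\lceil3\sqrt\nu\,k^{1/(2\nu)}\rceil,\qquad p=\lceil6q\gamma k^{1-1/\nu}\rceil,\qquad t=k+2p\le3k.$$

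Suppose that $\rho_t>\lambda_{k+1}$, so that $t<n$. For each of the $p$ indices with $k+p<j\le t$, (4) with $\theta=1/2$ gives

$$\log\frac{\rho_{j-1}}{\lambda_j}\ge\log\frac{\lambda_{k+1}}{\lambda_j}\ge\log\frac{q!}{2R^{2q}}\ge\frac{q\log k}{4\nu}.$$

The other terms in (10) are nonnegative, so its left side is at least $13k\log k$. Its right side is at most $9k\log k$ for large $k$. Thus (10) implies (9).

Finally, put $\lambda=\varepsilon e^{-2R^2}n$ and $k=\#\{j:\lambda_j>\lambda\}$. All entries of $K$ lie in $[e^{-2R^2},1]$, so $e^{-2R^2}\varepsilon\lambda_1\le\lambda\le\varepsilon\lambda_1$. Therefore $k\ge k_\varepsilon$, and every $j$ with $k_\varepsilon<j\le k$ has $\lambda_j\ge e^{-2R^2}\lambda_{k_\varepsilon+1}$. By (6), $k\le k_\varepsilon+Ck_\varepsilon^{1-1/\nu}$. We have $\widehat k\ge k$ because $\rho_{k-1}\ge\lambda_k>\lambda$. The upper bound follows from (9), or is trivial if $k=n$. □

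**Remark 4** The determinant identity in the first step is due to Deshpande and Vempala (2006). For general matrices, Nyström guarantees measure the residual against the whole tail $\sum_{j>k}\lambda_j$ (Chen et al., 2025; Epperly et al., 2026). Here $(1+o(1))k$ columns bring the trace of the residual below the single eigenvalue $\lambda_{k+1}$. The oversampling does not depend on $n$ or on the size of that eigenvalue.

## 5 On the locality of the spectral projectors

We turn to the eigenvectors. By (3), multiplication by a coordinate is controlled by the larger matrix $L=\Phi^*M\Phi$:

$$K_w\preceq L,\qquad X_lK_wX_l=(\partial_l\Phi)^*(\partial_l\Phi)\preceq L.\tag{11}$$

The next lemma shows that $L$ nevertheless has almost the same numerical rank as $K_w$. Let $g(t)=t/(1+t)$, which is operator monotone and operator concave on $[0,\infty)$. We use Jensen's operator inequality (Hansen & Pedersen, 2003): if $A\succeq0$ and $\sum_lV_lV_l^*=I$, then $\sum_lV_lg(A)V_l^*\preceq g(\sum_lV_lAV_l^*)$.

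**Lemma 5.1** *For $\lambda>0$, the number $t=\operatorname{tr}g(L/\lambda)$ satisfies $t-\gamma t^{1-1/\nu}\le\operatorname{tr}g(R^2K_w/\lambda)$.*

***Proof*** Put $V_l=\partial_lM^{-1/2}$. On the orthonormal basis $z^\alpha/\sqrt{\alpha!}$, this operator lowers $\alpha_l$ by one, with coefficient $\sqrt{\alpha_l/(|\alpha|+m-1)}$. Therefore

$$\sum_lV_lV_l^*=I,\qquad\sum_lV_l^*V_l=I-\Omega .$$

Let $\Psi=M^{1/2}\Phi$ and $A=\Psi\Psi^*/\lambda$, so that $\operatorname{tr}g(A)=t$. By (3),

$$\sum_lV_lAV_l^*=\lambda^{-1}\Phi\Big(\sum_lX_l^2\Big)\Phi^*\preceq\lambda^{-1}R^2\,\Phi\Phi^* .$$

Taking traces in Jensen's inequality yields $t-\operatorname{tr}(g(A)\Omega)\le\operatorname{tr}g(R^2K_w/\lambda)$. Lemma 3.1 with $G=g(A)$ completes the proof. □

**Theorem 5.2** *For all data, all weights and all $k\le n$, every leading rank-$k$ projector of $K_w$ satisfies*

$$\|X_l\Pi-\Pi X_l\|_*\le Ck^{1-1/\nu}\qquad(1\le l\le m).\tag{12}$$

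*Consequently, for $h>0$ and $0<\beta<1$,*

$$\frac1k\sum_{\|\mathbf x_i-\mathbf x_j\|\ge h}\Pi_{ij}^2\le\frac{Ck^{-1/\nu}}{h},\qquad\frac1k\sum_{i,j}\Pi_{ij}^2\,\|\mathbf x_i-\mathbf x_j\|^\beta\le\frac{Ck^{-\beta/\nu}}{1-\beta}.\tag{13}$$

***Proof*** Put $\lambda=\lambda_k$, $b=k^{1-1/\nu}$, $H=g(K_w/\lambda)$ and $G=g(L/\lambda)$.

First, we compare $G$ with $\Pi$. By Lemma 5.1 and (6), $t=\operatorname{tr}G$ satisfies

$$t-\gamma t^{1-1/\nu}\le k+R^2\sum_{j>k}\lambda_j/\lambda\le k+Cb.$$

Either $t\le(2\gamma)^\nu$ or the left side is at least $t/2$. In both cases $t\le Ck$, and substituting back gives $t\le k+Cb$. By (11) we have $G\succeq H$, and by (7) we have $\operatorname{tr}H\ge k-Cb$. Hence $\|G-H\|_*=t-\operatorname{tr}H\le Cb$, and so $\|G-\Pi\|_*\le Cb$.

Second, write

$$(I-\Pi)X_l\Pi=(G-\Pi)X_l\Pi+\big[\sqrt\lambda\,(L+\lambda I)^{-1}L^{1/2}\big]\,\big[L^{-1/2}X_lK_w^{1/2}\big]\,\big[\sqrt\lambda\,K_w^{-1/2}\Pi\big].$$

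The first term has nuclear norm at most $CRb$. In the second term, the first bracket has spectral norm at most $1/2$, and the middle bracket is a contraction by (11). The last bracket has nuclear norm at most $Cb$ by (6). The commutator is $(I-\Pi)X_l\Pi$ minus its transpose, so (12) follows.

Third, for $s\ge0$ let $Z_s=e^{\mathrm isX_l}\Pi e^{-\mathrm isX_l}-\Pi$. Differentiating in $s$ and using (12) gives $\|Z_s\|_*\le Cbs$. As a difference of two projectors, $Z_s$ has spectral norm at most one. Writing $\delta_{ij}$ for the $l$-th coordinate of $\mathbf x_i-\mathbf x_j$, we get

$$\sum_{i,j}\Pi_{ij}^2\,(2-2\cos s\delta_{ij})=\|Z_s\|_F^2\le Cbs .$$

Average over $s\in[0,2/h]$. For $|\delta|\ge h$, the average of $2-2\cos s\delta$ is $2-h\sin(2\delta/h)/\delta\ge1$. Thus the sum of $\Pi_{ij}^2$ over pairs with $|\delta_{ij}|\ge h$ is at most $Cb/h$. A pair at distance at least $h$ differs by at least $h/\sqrt m$ in some coordinate, which proves the first part of (13).

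Finally, $\sum_{i,j}\Pi_{ij}^2=k$. The second part of (13) follows by integrating $\beta h^{\beta-1}\min\{1,Ck^{-1/\nu}/h\}$ over $h>0$. □

**Remark 5** The operators $V_l$ and the use of their trace defect come from multivariable operator theory; compare Arveson (1998). Theorem 5.2 also applies to sampling. Under the determinantal process with kernel $\Pi$, the sum of a 1-Lipschitz function $f$ over the $k$ sampled points has variance $\frac12\sum_{i,j}\Pi_{ij}^2(f(\mathbf x_i)-f(\mathbf x_j))^2\le Ck^{1-1/\nu}$. Bardenet and Hardy (2020) obtained this order for orthogonal polynomials of regular measures on a cube.

## 6 A balanced class-specific method with the optimal ROC curve

Theorem 5.2 counts sample $i$ in proportion to its leverage $\Pi_{ii}$, whereas error rates count all samples equally. Since the theorem is uniform in the weights, we can use the weights to remove this difference.

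### 6.1 Balancing the leverage

For $1\le k<n$ and $w_i=e^{v_i}$, define

$$\mathcal J(\mathbf v)=\sum_{j\le k}\log\lambda_j(K_w)-\frac kn\sum_iv_i .\tag{14}$$

This adapts the radial isotropic position of Barthe (1998) and Forster (2002) to a feature space that moves with the weights.

**Lemma 6.1** *The function $\mathcal J$ is convex and attains its minimum. At a minimizer, every leading rank-$k$ projector satisfies*

$$\delta:=\frac1k\sum_i\Big|\Pi_{ii}-\frac kn\Big|\le Ck^{-1/\nu}.\tag{15}$$

***Proof*** The first sum in (14) is the maximum of

$$\log\det\big(V^TK^{1/2}\operatorname{diag}(w)K^{1/2}V\big)$$

over $V\in\mathbb R^{n\times k}$ with orthonormal columns. By Cauchy–Binet, each of these functions is the logarithm of a nonnegative combination of exponentials of linear forms in $\mathbf v$, and so is convex. Its gradient is the diagonal of the projector onto the range of $\operatorname{diag}(w)^{1/2}K^{1/2}V$. For a maximizing $V$, this is a leading projector of $K_w$.

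Adding a constant to all $v_i$ leaves $\mathcal J$ unchanged. On the hyperplane $\sum_iv_i=0$, $\mathcal J$ is at least $k\log\lambda_n(K)$ plus the sum of the $k$ largest $v_i$. This tends to infinity with $\|\mathbf v\|$, so a minimizer exists.

By Danskin's theorem, the subdifferential of the maximum is the convex hull of the maximizing gradients. Hence, at a minimizer, some convex combination $\overline\Pi$ of leading projectors has constant diagonal $k/n$. By (7), both $\Pi$ and $\overline\Pi$ are within $Ck^{1-1/\nu}$ of $H$ in nuclear norm. The nuclear norm dominates the $\ell_1$ norm of the diagonal, which gives (15). □

### 6.2 The eigenanalysis and regression verifiers

Let $n$ be even. The first $n/2$ samples are labelled, and the others are the *probes* to be verified.

**Algorithm 2** Balanced class-specific verification

**Input:** The $n$ samples, the labels $y_1,\dots,y_{n/2}$, a rank $k<n$ and an operating point $\tau$.
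**Output:** A decision for each probe.

1. Compute weights $w$ that minimize (14).
2. Let $U\in\mathbb R^{n\times k}$ hold $k$ orthonormal leading eigenvectors of $K_w$, and denote its rows by $\mathbf u_i^T$.
3. Apply either of the following rules.
   - **Eigenanalysis.** Form $S_I=2\sum_{i\le n/2}y_i\mathbf u_i\mathbf u_i^T$, with eigenvalues $\mu_1\ge\dots\ge\mu_k$. Let $d=\#\{a:\mu_a>\tau\}$, and let $W$ hold $d$ orthonormal leading eigenvectors. Reject probe $i$ if $\|W^T\mathbf u_i\|^2>\frac12\|\mathbf u_i\|^2$.
   - **Spectral regression.** Choose $d\ge1$. Let $T\in\mathbb R^{n\times d}$ have independent standard normal entries in the rows of labelled impostors, and zeros elsewhere. Compute $A=U^TT$, the minimizer of $\|UA-T\|_F$. Reject probe $i$ if $\frac2d\|A^T\mathbf u_i\|^2>\tau\|\mathbf u_i\|^2$.

Any choices in Steps 1 and 2 are made by a fixed measurable rule applied to the sorted list of points. They therefore do not depend on which points are labelled. The total scatter is $S_T=\sum_i\mathbf u_i\mathbf u_i^T=I$, so $W$ solves both the trace-ratio and the ratio-trace problem among matrices with $d$ orthonormal columns.

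**Theorem 6.2** *Let the samples be independent copies of $(\mathbf x,y)$. Suppose that the law of $\mathbf x$ has no atoms and is carried by a subset of the ball of radius $R$ on which (2) holds. Let $\mathcal R_\tau$ be the cost of Algorithm 2 on a probe.*

1. *If $k\to\infty$ and $k/n\to0$, the eigenanalysis rule attains the optimal ROC curve for every $\eta$. So does the regression rule if also $d\to\infty$.*
2. *If $|\eta(\mathbf x)-\eta(\mathbf x')|\le c_\eta\|\mathbf x-\mathbf x'\|^\beta$ with $0<\beta<1$, the eigenanalysis rule satisfies*

$$\sup_\tau(\mathcal R_\tau-\mathcal R_\tau^*)\le C\Big(\frac{1+c_\eta}{1-\beta}\,k^{-\beta/\nu}+\sqrt{\frac kn}\Big).\tag{16}$$

   *The regression rule satisfies the same bound with $6/\sqrt d$ added.*

3. *Under the conditions of part 1, $\frac1k\sum_a(\mu_a-\tau)_+\to\mathbb E(\eta-\tau)_+$ in $L^1$. In the eigenanalysis rule, $d/k\to\mathbb P(\eta>\tau)$ in probability whenever $\mathbb P(\eta=\tau)=0$.*

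***Proof*** The points are distinct almost surely. Put $\Pi=UU^T$, $\eta_i=\eta(\mathbf x_i)$, $S=\sum_i\eta_i\mathbf u_i\mathbf u_i^T$, and

$$\mathcal B=\frac1k\sum_{i,j}\Pi_{ij}^2\,|\eta_i-\eta_j|,\qquad\mathcal V=\frac1k\|S_I-S\|_* .$$

Apply the decision rule to all $n$ points. Let $e_i=|\eta_i-\tau|$ if decision $i$ differs from the optimal one, and $e_i=0$ otherwise. By (1), the symmetry between the probes, and $0\le e_i\le1$,

$$\mathcal R_\tau-\mathcal R^*_\tau\le\frac2n\,\mathbb E\sum_ie_i\le2\,\mathbb E\Big[\frac1k\sum_i\Pi_{ii}e_i+\delta\Big].\tag{17}$$

First, consider the eigenanalysis rule. Let $z_i=\mathbf 1\{\eta_i>\tau\}$ and $s_i=\|W^T\mathbf u_i\|^2/\Pi_{ii}\in[0,1]$, with $s_i=0$ if $\Pi_{ii}=0$. A wrong decision forces $|z_i-s_i|\ge1/2$, so

$$e_i\le2(\eta_i-\tau)(z_i-s_i).$$

The matrix $Q=WW^T$ maximizes $\operatorname{tr}Q(S_I-\tau I)$ over $0\preceq Q\preceq I$. One competitor is $Q'=\sum_jz_j\mathbf u_j\mathbf u_j^T$, and $\|Q-Q'\|_2\le1$. Using $\sum_i\Pi_{ij}^2=\Pi_{jj}$, we obtain

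$$\begin{aligned}\sum_i\Pi_{ii}(\eta_i-\tau)s_i=\operatorname{tr}Q(S-\tau I)&\ge\operatorname{tr}Q'(S-\tau I)-k\mathcal V\\&=\sum_{i,j}\Pi_{ij}^2\,z_j(\eta_i-\tau)-k\mathcal V\\&\ge\sum_j\Pi_{jj}(\eta_j-\tau)z_j-k\mathcal B-k\mathcal V.\end{aligned}\tag{18}$$

Hence $\frac1k\sum_i\Pi_{ii}e_i\le2(\mathcal B+\mathcal V)$.

Second, consider the regression rule. Given the data, $\frac2d\|A^T\mathbf u_i\|^2=\chi_i\,\mathbf u_i^TS_I\mathbf u_i$, where $d\chi_i$ has the $\chi^2_d$ distribution. For a wrong decision, $\tau\Pi_{ii}$ lies between this quantity and $\eta_i\Pi_{ii}$. Therefore

$$\Pi_{ii}e_i\le|\chi_i-1|\,\mathbf u_i^TS_I\mathbf u_i+|\mathbf u_i^T(S_I-S)\mathbf u_i|+\sum_j\Pi_{ij}^2\,|\eta_j-\eta_i| .$$

Sum over $i$, using $\mathbb E|\chi_i-1|\le\sqrt{2/d}$ and $\operatorname{tr}S_I\le2k$. This gives

$$\mathbb E\,\frac1k\sum_i\Pi_{ii}e_i\le2\sqrt{2/d}+\mathbb E(\mathcal V+\mathcal B).$$

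Third, we bound $\mathcal V$. Condition on the set of points and index them in sorted order. The labelled points then form a uniformly random half, and

$$S_I-S=\sum_i\zeta_i\mathbf u_i\mathbf u_i^T,\qquad\zeta_i=2y_i\mathbf 1\{i\text{ is labelled}\}-\eta_i .$$

Here $|\zeta_i|\le2$ and $\mathbb E\zeta_i^2\le1$. For $i\ne j$ we have $\mathbb E\zeta_i\zeta_j=-\eta_i\eta_j/(n-1)\le0$. Let $J=\{i:\Pi_{ii}\le2k/n\}$. Then $\sum_{i\notin J}\Pi_{ii}\le2\delta k$, and

$$\mathbb E\Big\|\sum_{i\in J}\zeta_i\mathbf u_i\mathbf u_i^T\Big\|_F^2\le\sum_{i\in J}\Pi_{ii}^2\le\frac{2k^2}n .$$

For $k\times k$ matrices, $\|\cdot\|_*\le\sqrt k\,\|\cdot\|_F$. Thus $\mathbb E\mathcal V\le\sqrt{2k/n}+4\,\mathbb E\delta$.

Fourth, we bound $\mathcal B$. In the Hölder case, (13) gives $\mathcal B\le Cc_\eta k^{-\beta/\nu}/(1-\beta)$. Together with (15) and (17), this proves part 2. For general $\eta$, fix $\epsilon>0$ and choose a Lipschitz function $\widetilde\eta$ with values in $[0,1]$ and $\mathbb E|\eta-\widetilde\eta|\le\epsilon$. Let $\widetilde{\mathcal B}$ be the quantity $\mathcal B$ for $\widetilde\eta$. Then

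$$\mathcal B\le\widetilde{\mathcal B}+\frac2k\sum_i\Pi_{ii}|\eta_i-\widetilde\eta_i|\le\widetilde{\mathcal B}+\frac2n\sum_i|\eta_i-\widetilde\eta_i|+2\delta .$$

Since $\widetilde\eta$ is Hölder of order $1/2$, (13) shows that $\widetilde{\mathcal B}\to0$ uniformly over the data. Hence $\limsup\mathbb E\mathcal B\le2\epsilon$. None of these bounds depends on $\tau$, so part 1 follows.

Finally, $\sum_a(\mu_a-\tau)_+=\operatorname{tr}Q(S_I-\tau I)$. By (18) and $0\le s_i\le1$,

$$\Big|\frac1k\sum_a(\mu_a-\tau)_+-\frac1n\sum_i(\eta_i-\tau)_+\Big|\le\mathcal B+2\mathcal V+\delta .$$

The law of large numbers gives the first claim of part 3. These functions of $\tau$ are convex, so their right derivatives converge in probability wherever the limit is differentiable. This is the second claim. □

**Remark 6** With $k\asymp n^{\nu/(2\beta+\nu)}$, the bound (16) is $O(n^{-\beta/(2\beta+\nu)})$. The regression rule has the same rate once $d\ge n/k$. On a $\nu$-dimensional cube, no rule has a smaller worst-case order over Hölder posteriors, even at $\tau=1/2$ (Audibert & Tsybakov, 2007, Theorem 3.5 with margin exponent zero). That lower bound uses a single marginal distribution, so unlabelled data do not circumvent it.

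**Remark 7** Part 3 explains the role of the discriminant dimension. The eigenvalues of the class-specific problem estimate the law of $\eta$, and hence the entire optimal ROC curve. Choosing $d$ selects a point on that curve, with $d/k$ as its limiting rejection rate. The eigenanalysis rule has the form of the test of Helstrom (1969), and the passage to measurable $\eta$ follows Stone (1977).

## 7 Concluding remarks

Near index $k$, the spectrum of any Gaussian kernel matrix on bounded data falls by a constant factor within $O(k^{1-1/\nu})$ steps. Its leading projector commutes with the coordinates up to an error of the same order in nuclear norm. The first fact makes the numerical rank stable and computable without forming the matrix. The second shows that class-specific verification at a fixed bandwidth can be statistically optimal, even with random regression targets.

These results have limits. They are informative only when $k^{1/\nu}$ is large, and Theorem 3.4 and Remark 6 show that this dependence cannot be removed in general. Algorithm 2 also differs from the algorithms of Li and Wu (2022): it reweights the samples, takes scatter about the origin, and normalizes the score by $\|\mathbf u_i\|^2$. We do not claim optimality for the original algorithms.

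The probes take part in the balancing. A single probe can be handled by treating half of the training samples as unlabelled, but the weights must then be recomputed for each probe. The analysis assumes exact arithmetic, and we report no experiments. A guarantee for the usual out-of-sample extension and a fast, numerically stable balancing procedure remain open.

## References

Altschuler, J. M., & Parrilo, P. A. (2023). Kernel approximation on algebraic varieties. *SIAM Journal on Applied Algebra and Geometry, 7,* 1–28.

Arveson, W. (1998). Subalgebras of C\*-algebras III: Multivariable operator theory. *Acta Mathematica, 181,* 159–228.

Audibert, J.-Y., & Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics, 35,* 608–633.

Bardenet, R., & Hardy, A. (2020). Monte Carlo with determinantal point processes. *The Annals of Applied Probability, 30,* 368–417.

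Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae, 134,* 335–361.

Barthelmé, S., & Usevich, K. (2021). Spectral properties of kernel matrices in the flat limit. *SIAM Journal on Matrix Analysis and Applications, 42,* 17–57.

Beckermann, B., & Townsend, A. (2017). On the singular values of matrices with displacement structure. *SIAM Journal on Matrix Analysis and Applications, 38,* 1227–1248.

Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. *Conference on Learning Theory.*

Chardin, M. (1989). Une majoration de la fonction de Hilbert et ses conséquences pour l'interpolation algébrique. *Bulletin de la Société Mathématique de France, 117,* 305–318.

Chen, Y., Epperly, E. N., Tropp, J. A., & Webber, R. J. (2025). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Communications on Pure and Applied Mathematics, 78,* 995–1041.

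Deshpande, A., & Vempala, S. (2006). Adaptive sampling and fast low-rank matrix approximation. *APPROX–RANDOM,* 292–303.

Epperly, E. N. W., Kressner, D., & Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences, 65,* 612–625.

Goudelis, G., Zafeiriou, S., Tefas, A., & Pitas, I. (2007). Class-specific kernel discriminant analysis for face verification. *IEEE Transactions on Information Forensics and Security, 2,* 570–587.

Green, M. (1989). Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *Lecture Notes in Mathematics, 1389,* 76–86.

Hansen, F., & Pedersen, G. K. (2003). Jensen's operator inequality. *Bulletin of the London Mathematical Society, 35,* 553–564.

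Helstrom, C. W. (1969). Quantum detection and estimation theory. *Journal of Statistical Physics, 1,* 231–252.

Iosifidis, A. (2018). Probabilistic class-specific discriminant analysis. arXiv:1812.05980.

Iosifidis, A., & Gabbouj, M. (2016). Scaling up class-specific kernel discriminant analysis for large-scale face verification. *IEEE Transactions on Information Forensics and Security, 11,* 2453–2465.

Janz, D., Akhavan, A., & Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Li, K., & Wu, G. (2022). Randomized approximate class-specific kernel spectral regression analysis for large-scale face verification. *Machine Learning, 111,* 2037–2091.

Raitoharju, J., & Iosifidis, A. (2019). Null space analysis for class-specific discriminant learning. arXiv:1908.04562.

Silverman, B. W. (1984). Spline smoothing: The equivalent variable kernel method. *The Annals of Statistics, 12,* 898–916.

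Simon, B. (2009). Weak convergence of CD kernels and applications. *Duke Mathematical Journal, 146,* 305–330.

Sollich, P., & Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems, 17.*

Stone, C. J. (1977). Consistent nonparametric regression. *The Annals of Statistics, 5,* 595–620.

Wang, R., Li, Y., & Darve, E. (2018). On the numerical rank of radial basis function kernels in high dimensions. *SIAM Journal on Matrix Analysis and Applications, 39,* 1810–1835.

Wathen, A., & Zhu, S. (2015). On spectral distribution of kernel matrices related to radial basis functions. *Numerical Algorithms, 70,* 709–726.
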